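# Testing Conditional Mean Independence with Almost as Many Covariates as Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

When $\mathrm E(Y|Z)$ is linear, the hypothesis $\mathrm E(Y|X,Z)=\mathrm E(Y|Z)$ can be tested with the martingale difference divergence of least squares residuals (Jin, Yan and Matteson, 2018). We determine how many covariates such a test can accommodate. For i.i.d. data with unknown heteroskedasticity, we construct a critical value that gives asymptotically exact size and the local power of an oracle who knows every error variance. We impose no bound on the coefficients of $Z$, no bound on leverage, and no model for $X$ given $Z$. We require a non-degenerate statistic and an observable effective number of residual degrees of freedom that diverges. With $r$ covariates and $n$ observations, $n-r$ may diverge arbitrarily slowly, which is best possible. The same construction gives consistent robust standard errors for least squares. For fixed designs these conclusions fail whenever $r/n$ has a limit in $(1/2,1)$. The proof rests on a representation of every i.i.d. design as a mixture of determinant-weighted designs.

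## 1 INTRODUCTION

A basic question in regression is whether $X\in\mathbb R^p$ helps to predict the mean of a response $Y\in\mathbb R$ once covariates $Z\in\mathbb R^r$ are accounted for. The null hypothesis is
$$H_0:\ \mathrm E(Y|X,Z)=\mathrm E(Y|Z)\quad a.s.$$

Shao and Zhang (2014) introduced martingale difference divergence (MDD) to measure mean dependence, and Park, Shao and Yao (2015) gave a partial version. Jin, Yan and Matteson (2018) assumed $\mathrm E(Y|Z)=BZ$ and applied MDD to the least squares residuals. They left high-dimensional $Z$ open. Lee and Zhang (2026) derived the null law of residual MDD and justified a wild bootstrap, for errors independent of $(X,Z)$ and $o(\sqrt n)$ regressors. Tan and Zhu (2022) studied related tests in slowly diverging dimension. Lundborg et al. (2024) and Zhang et al. (2025) gave nonparametric tests that rely on accurate nuisance estimates.

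When $r$ is comparable to $n$, calibration under heteroskedasticity is difficult even for a single linear coefficient. Cattaneo, Jansson and Newey (2018) showed that the estimator of White (1980) and its usual variants are inconsistent. Their replacement is consistent when all leverages are below $1/2$, which forces $r<n/2$. Kline, Saggio and Sølvsten (2020), Jochmans (2022), and Anatolyev and Sølvsten (2023) passed this barrier with leave-out estimators. These results keep $r/n$ away from one and restrict the size of $BZ$, because the estimators are not invariant to $B$. Chen (2026) studied the information lost by requiring invariance. El Karoui and Purdom (2018) showed that the ordinary bootstrap and jackknife fail in this regime.

In this paper, we show that i.i.d. sampling removes these restrictions. Theorem 1 estimates the covariance of the residual statistic with an error bound that holds for every law of $(X,Z)$ and every $B$. The bound involves neither $n$ nor $r$. It depends on the design only through the mean of an observable index $\eta$, whose reciprocal acts as a number of degrees of freedom. Theorem 2 then gives exact size and oracle local power. Since MDD uses nonlinear features of $(X,Z)$, it is essential that their conditional means given $Z$ are unrestricted.

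The construction deletes observations with probability proportional to one minus their leverage. This is the weighting of Wu's (1986) jackknife and the reverse iterative volume sampling of Dereziński and Warmuth (2018). The key step is Lemma 1: given an auxiliary variable, the deleted observations are i.i.d. and independent of those retained. They can therefore drive a stationary process of subsamples for a short time. We extrapolate from that short time to infinite time, in the spirit of the iterated jackknife (Houdré, 1997).

Section 2 reviews MDD, and Section 3 gives the test and the main theorems. Section 4 contains examples and lower bounds, and Section 5 concludes. Proofs are in the Appendix.

Throughout, $(X_i,Y_i,Z_i)$, $i\le n$, are i.i.d. from a law that may depend on $n$, and $U=(X,Z)$. Bold letters denote vectors of sample values. We write $|\cdot|$ for Euclidean, Hilbert and Frobenius norms. For a square matrix $H$, put $\|H\|_*^2=(\operatorname{tr}H)^2+|H|^2$. The positive constants $c,C$ may change between lines.

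## 2 MARTINGALE DIFFERENCE DIVERGENCE

Under the linear assumption,
$$Y=BZ+V,\qquad V=g(U)+e,\qquad \mathrm E(e|U)=0,$$
and $H_0$ states that $g=0$. Let $\sigma^2(U)=\mathrm E(e^2|U)$ and $\Sigma=\operatorname{diag}(\sigma^2(U_i))$. Let $M$ be the residual projection of the regression on $Z$, so that $\widehat{\mathbf V}=M\mathbf Y$. Put $m=\operatorname{tr}M\ge n-r$.

There is a map $\phi$ into a Hilbert space with $\langle\phi(u),\phi(u')\rangle=|u|+|u'|-|u-u'|$ (see Lyons, 2013). If $Z$ contains an intercept, then
$$n^2\,\mathrm{MDD}_n^2(\widehat V|U)=-\sum_{i,j}\widehat V_i\widehat V_j|U_i-U_j|=\Big|\sum_i\widehat V_i\phi(U_i)\Big|^2 .$$
Our results hold for any feature map $\phi$. For scalar $X$, the choice $\phi(U)=X$ gives the usual test of a regression coefficient.

Let $\Phi$ have rows $\phi(U_i)$. Only the span of these rows matters, so we treat $\Phi$ as a matrix. Define
$$w=M\Phi,\qquad R=|w|^2,\qquad a=w/\sqrt R,\qquad W=|a^T\mathbf Y|^2 .$$
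For the distance features, $W=n^2\mathrm{MDD}_n^2(\widehat V|U)/R$. Given the design, $a^T\mathbf Y$ has mean $a^T\mathbf g$ and covariance
$$\Omega=a^T\Sigma a .$$
Our task is to estimate $\Omega$.

*Remark.* Lemma 1 and Theorem 2 of Jin, Yan and Matteson (2018) state that estimating $B$ does not affect the null law. This fails even for fixed $r$. Let $X$ be constant, let $Z$ consist of an intercept and a fair sign, and let $V$ be independent standard normal. Then $\mathrm{MDD}_n^2(\widehat V|U)=0$, whereas $n\mathrm{MDD}_n^2(V|U)$ converges in law to $\chi^2_1$. Here the estimation effect enters through the factor $M$ in $a$.

## 3 METHODOLOGY

For a subsample $S$, let $M^S$ be its residual projection, padded with zeros. Put $k(S)=\operatorname{tr}M^S$, and define $w(S)$, $R(S)$ and $a(S)$ accordingly. If $M^S_{ii}>0$ and $v_i$ is the $i$th column of $M^S$, then
$$M^{S-i}=M^S-v_iv_i^T/M^S_{ii}.\tag{1}$$
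Sums weighted by $M_{ii}^S$ always omit indices with $M^S_{ii}=0$. Summing (1) gives
$$\sum_iM^S_{ii}[w(S)-w(S-i)]=w(S),\qquad \sum_iM^S_{ii}[R(S)-R(S-i)]=R(S).\tag{2}$$

Writing $a_i$ for the rows of $a$, define
$$\xi_i(S)=1-\frac{R(S-i)}{R(S)}=\frac{|a_i(S)|^2}{M^S_{ii}},\qquad \eta(S)=\sum_iM^S_{ii}\,\xi_i(S)^2=\sum_i\frac{|a_i(S)|^4}{M^S_{ii}} .$$
We set $a$, $\xi$ and $\eta$ to zero when $R(S)=0$. Otherwise $\sum_iM_{ii}^S\xi_i=1$, and so $1/k(S)\le\eta(S)\le1$. For the full sample, put
$$\bar\eta=\mathrm E\,\eta+\mathrm P(R=0).$$

Fix an integer $L\ge1$. Let $\tau=L^{-1/3}/8$, $\lambda=(1-2\tau)m$ and $t_\ell=\ell\tau/L$. Define $p(z)=\sum_{\ell=0}^Lp_\ell z^\ell$ by
$$p(\cos^2\vartheta)=\frac{\sin((2L+1)\vartheta)}{(2L+1)\sin\vartheta}.$$
Then $p(1)=1$, and the Chebyshev recurrence gives $\sum|p_\ell|\le(1+\sqrt2)^{2L}\le6^L$. One *run* has four steps.

1. Draw $K\sim\mathrm{Poisson}(\lambda)$ and an independent Poisson process of rate $\lambda$ on $[0,\tau]$, with $K'$ arrivals. If $K+K'>m$, output zero.
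2. Starting from the full sample, delete $m-K$ observations one at a time. From the current set $S$, delete $i$ with probability $M^S_{ii}/k(S)$. Call the result $S_0$.
3. Let $S_t$ evolve on $[0,\tau]$. At each arrival, insert one observation deleted in Step 2, in reverse order of deletion. Meanwhile each $i\in S_t$ leaves permanently at rate $M^{S_t}_{ii}$.
4. With $T_\ell=a(S_{t_\ell})^T\mathbf Y$, output $\frac12\sum_\ell p_\ell(T_\ell-T_0)(T_\ell-T_0)^T$.

Let $\widehat\Omega$ be the average output of $n_*$ independent runs. Let $\widehat c$ be the upper $\alpha$ quantile of $N^T\widehat\Omega N$, where $N$ is standard normal. **The test rejects when $W>\widehat c$.** Both $W$ and $\widehat\Omega$ are exactly invariant to $B$.

**Condition 1.** For a constant $\kappa$, $\sigma^2(U)\ge1/\kappa$ and $\mathrm E(e^4|U)\le\kappa$.

**Condition 2.** $\bar\eta\to0$.

**Condition 3.** $1/|a^Ta|=O_p(1)$.

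*Remark.* Since $\eta\le\max_i|a_i|^2/\min_iM_{ii}$, Condition 2 follows from the customary assumptions that $\max_i|a_i|\to0$ and that leverages stay away from one. Condition 3 is automatic for features of fixed dimension when $R>0$. It excludes, for example, the case in which $W$ is a multiple of the residual sum of squares. Both $\eta$ and $|a^Ta|$ can be computed from the design.

The following lemma explains the construction. Let $A_S=\sum_{i\in S}Z_iZ_i^T$. For a subspace $E$ and a law $Q$ of $U$ with $Z\in E$, let $\pi_k$ be the law of $\dim E+k$ points whose density with respect to the product of $Q$ is proportional to $\det A_S$. The determinant is taken on $E$.

**Lemma 1.** *Suppose that $U$ has finite support, or that the sample has rank $r$ almost surely.*

*(i) There is an auxiliary variable, given which the design has law $\pi_m$ for some $E$ and $Q$.*

*(ii) If $S\sim\pi_k$ and $i$ is chosen with probability $M^S_{ii}/k$, then $(S-i,U_i)\sim\pi_{k-1}\otimes Q$.*

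The laws $\pi_k$ and property (ii) come from volume-rescaled sampling (Dereziński, Warmuth and Hsu, 2022). Part (i) transfers this structure to ordinary i.i.d. data. An approximation argument will remove the support restriction from the theorems.

By Lemma 1, $S_t$ is conditionally a stationary reversible process. Its correlations are mixtures of decaying exponentials, and $p$ extrapolates them to infinite lag. Because the deletion rates are $M^S_{ii}$, the process forgets its starting point on the same time scale for every design law.

**Theorem 1 (Consistency).** *There are an absolute constant $c>0$ and a constant $C=C(\kappa)$ such that, under Condition 1,*
$$\mathrm E\,\frac{\|\widehat\Omega-\Omega\|_*}{1+|M\mathbf g|^2}\le C\Big\{L^{-1/6}+7^L\big(\bar\eta^{\,c}+n_*^{-1/2}\big)\Big\}$$
*for every $n$, $r$, $B$, feature map, and law of $(X,Z)$.*

In asymptotic statements we take $L\to\infty$ with $L=o(\log(1/\bar\eta))$ and $L=o(\log n_*)$. The *oracle test* knows $\Sigma$ and rejects when $W>c^\circ$, where $c^\circ$ is the upper $\alpha$ quantile of $N^T\Omega N$.

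**Theorem 2 (Size and power).** *Assume Conditions 1–3.*

*(i) Under $H_0$, $\mathrm P(W>\widehat c)\to\alpha$.*

*(ii) If $|M\mathbf g|=O_p(1)$, the test agrees with the oracle test with probability tending to one.*

*(iii) If $|a^T\mathbf g|\to\infty$ in probability and $|M\mathbf g|=O_p(|a^T\mathbf g|)$, the power tends to one.*

**Corollary 1 (Robust standard errors).** *Let $Y=\gamma X+BZ+e$ with scalar $X$, let $\phi(U)=X$, and let $\widehat\gamma$ be the least squares coefficient. Compute $\widehat\Omega$ from $\mathbf Y-\widehat\gamma\mathbf X$. Under Conditions 1 and 2,*
$$(\widehat\gamma-\gamma)\big/\sqrt{\widehat\Omega/R}\ \xrightarrow{\ \mathcal D\ }\ N(0,1).$$

## 4 EXAMPLES AND LOWER BOUNDS

We first give two settings in which $n-r\to\infty$ is the only restriction on dimension.

**Model 1 (Arbitrary $Z$).** The mean $\mathrm E(\phi|Z)$ is linear in $Z$. The remainder $\epsilon=\phi-\mathrm E(\phi|Z)$ satisfies $\mathrm E(|\epsilon|^2|Z)\ge1/\kappa$ and $\mathrm E(|\epsilon|^4|Z)\le\kappa$.

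**Model 2 (Arbitrary dependence of $X$ on $Z$).** The vector $Z$ consists of an intercept and a Gaussian vector with any nonsingular covariance, and $\mathrm E|\phi|^4\le\kappa$. For some unit vector $v$, the variable $x=\langle v,\phi(U)\rangle$ satisfies $|x|\le\kappa$ and $\mathrm E\operatorname{Var}(x|Z)\ge1/\kappa$.

Model 2 includes MDD when $X$ is a bounded scalar, $Z$ is scaled so that $\mathrm E|Z|^2\le C$, and $\mathrm E\operatorname{Var}(X|Z)\ge c$. To see this, take $v=\phi(u_0)/\sqrt2$, where $u_0$ has $X$-coordinate one and all other coordinates zero. Then $x$ is bounded, and its derivative in $X$ is bounded below wherever $1\le|Z|\le C'$.

**Proposition 1.** *In Model 1, $\bar\eta\le C/(n-r)$. In Model 2, Conditions 2 and 3 hold whenever $n-r\to\infty$.*

The next theorem shows that neither diverging degrees of freedom nor random sampling can be dropped.

**Theorem 3 (Lower bounds).** *Let $X$ be scalar, $\phi(U)=X$, the errors Gaussian, and $B$ unrestricted.*

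*(i) Suppose that $m$ is bounded and $R>0$. Then no estimator of $\Omega$ is consistent uniformly in $B$, even under homoskedasticity. If $m=0$, no level $\alpha$ test has power above $\alpha$ uniformly in $B$.*

*(ii) For any fixed design with $R>0$, no estimator of $\Omega$ has error below $\eta/2$ with probability $3/4$ for all $B$ and all variances in $[1,2]$.*

*(iii) Suppose that $r/n$ has a limit in $(1/2,1)$. There are fixed designs with $\eta=O(1/n)$ and leverages bounded away from one for which, uniformly over $B$ and variances in $[1/2,5/4]$, no estimator of $\Omega$ is consistent and no valid test attains the oracle's power.*

## 5 CONCLUSION

With i.i.d. data, a residual test of conditional mean independence can be calibrated under heteroskedasticity as soon as its effective degrees of freedom diverge. This replaces the barriers $r<n/2$ and $\limsup r/n<1$ by a condition that allows $n-r\to\infty$ at any speed. When $Z$ has rank $n$, linearity alone permits no test.

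The guarantee in Theorem 1 is only a power of $1/\log(1/\bar\eta)$, and we make no claim about performance in small samples. The optimal rate and a data-driven choice of $L$ remain open.

## Appendix

### A Proof of Lemma 1

Condition on the span $E$ of $Z_1,\dots,Z_n$, and identify it with $\mathbb R^\rho$. Given the sample $S$, draw $\beta\in\mathbb C^\rho$ from the complex Gaussian law with covariance $A_S^{-1}$. Up to a factor depending only on $\rho$, its density is
$$\det(A_S)\exp(-\beta^*A_S\beta)=\det(A_S)\prod_i\exp(-|Z_i^T\beta|^2).$$
The determinant vanishes on samples that do not span $E$. By Bayes' formula, the sample given $(E,\beta)$ has law $\pi_m$ with
$$Q(du)\propto\mathbf 1\{z\in E\}\exp(-|z^T\beta|^2)\,\mathrm P(U\in du).$$
Part (ii) follows from $M^S_{ii}\det A_S=\det A_{S-i}$. ∎

### B The birth and death process

Fix $E$ and a finitely supported $Q$. Give each point an independent uniform label, so that points are distinct. States are finite sets $S$ with $\det A_S>0$. Let $\mathrm E_\lambda$ denote expectation under $\pi_K$ with $K\sim\mathrm{Poisson}(\lambda)$.

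For functions $f(S)$ and $\omega(S,u)$, define
$$\nabla f(S,u)=f(S+u)-f(S),$$
$$J_+\omega(S)=\lambda\!\int\!\omega(S,u)\,Q(du),\qquad J_-\omega(S)=\sum_iM^S_{ii}\,\omega(S-i,i).$$
Lemma 1(ii) gives $\mathrm E_\lambda J_+\omega=\mathrm E_\lambda J_-\omega$. We use the norms $\|f\|^2=\mathrm E_\lambda|f|^2$ and $\|\omega\|^2=\mathrm E_\lambda J_+|\omega|^2$. The adjoint of $\nabla$ is then $\delta=J_--J_+$.

Put $\mathcal L=\delta\nabla$ and $\mathcal D=-J_-\nabla$. The process with births at rate $\lambda Q$ and deaths at rates $M^S_{ii}$ is reversible, with semigroup $P_t=e^{-t\mathcal L}$. The operator $\mathcal D$ is the death part of its generator. Related dynamics were studied by Shirai and Yoo (2002). The spectral theorem and duality give
$$\|P_s\delta\omega\|\le s^{-1/2}\|\omega\|.\tag{3}$$

We also apply these operators to arrays, such as $a(S)$, whose entries are indexed by points of $S$ or by pairs of points. Entries at absent points are zero, and operators act entry by entry. A given absent point is almost surely never born, so this convention is preserved, as are the adjoint relation and (3). All functions below are bounded by polynomials in $k(S)$, and $k(S_t)$ is an $M/M/\infty$ queue. This justifies the differentiations that follow.

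On functions of $(S,u)$, the operators $\mathcal L$ and $\mathcal D$ act on $S$. Define also
$$\mathcal K\omega(S,u)=\sum_{i\in S+u}\frac{(M^{S+u}_{iu})^2}{M^{S+u}_{uu}}\,\omega(S+u-i,i).$$
This is a Markov kernel with $J_-\mathcal K=J_-$. Moreover,
$$\langle\omega,\mathcal K\omega'\rangle=\mathrm E_\lambda\sum_{i,j}(M^S_{ij})^2\langle\omega(S-i,i),\omega'(S-j,j)\rangle .$$
By the Schur product theorem, $\mathcal K$ is self-adjoint with $0\le\mathcal K\le I$. By (1), $M^{S+u}_{ii}=M^S_{ii}+(M^{S+u}_{iu})^2/M^{S+u}_{uu}$. Substituting this into $\mathcal Df(S+u)$ gives
$$\nabla\mathcal D=(\mathcal D-\mathcal K)\nabla,\qquad \nabla\mathcal L=(\mathcal L+\mathcal K)\nabla.\tag{4}$$
We omit the superscript $S$ when it is clear.

**Lemma 2 (Decorrelation).** $\|\sum_\ell p_\ell P_{t_\ell}a\|\le CL^{-1/6}$.

*Proof.* Let $f$ be a bounded array with rows $f_i$, extended by zero to sets that do not span $E$. We first show that, under each $\pi_k$,
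$$\mathrm E\sum_{i\ne j}M_{ij}\langle f_i(S-j),f_j(S-i)\rangle\le0.\tag{5}$$
With $S'=S-i-j$, we have $M_{ij}\det A_S=-Z_i^T\operatorname{adj}(A_{S'})Z_j$. Integrating over points $i$ and $j$ therefore gives
$$-\Big|\operatorname{adj}(A_{S'})^{1/2}\int z\,f_u(S'+u)^T\,Q(du)\Big|^2\le0,$$
which proves (5).

The terms $i=j$ may be added to (5), since they vanish. Put $d^j=f(S)-f(S-j)$ and substitute $f_i(S-j)=f_i-d^j_i$. This yields
$$\|Mf\|^2\le2\,\mathrm E_\lambda\sum_j\Big\langle f_j,\sum_iM_{ij}d^j_i\Big\rangle-\mathrm E_\lambda\sum_{i,j}M_{ij}\langle d^j_i,d^i_j\rangle .$$
Now $|\sum_iM_{ij}d^j_i|\le M_{jj}^{1/2}|d^j|$ and $M_{ij}^2\le M_{ii}M_{jj}$. By Cauchy–Schwarz,
$$\|Mf\|^2\le2\|f\|\,\|\nabla f\|+\|\nabla f\|^2 .$$

Take $f=P_ta$, and write $\psi(t)=\langle a,f\rangle=\int e^{-tx}\mu(dx)$, where $\mu$ is the spectral measure of $a$. Since $Ma=a$ and $\|a\|\le1$, we have $\psi(t)\le\|Mf\|$. Also $\|f\|^2\le\psi(t)$ and $\|\nabla f\|^2\le\psi(t)/t$. Hence $\psi(t)\le3t^{-1/2}$ for $t\ge1$, which implies $\mu([0,x])\le9\sqrt x$ for all $x$.

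On $[0,1]$, $p(z)^2\le\min\{1,L^{-2}(1-z)^{-1}\}$. Using $(1-e^{-s})^{-1}\le1+1/s$, we conclude that
$$\int p(e^{-\tau x/L})^2\mu(dx)\le L^{-2}+\int\min\{1,(L\tau x)^{-1}\}\,\mu(dx)\le L^{-2}+18(L\tau)^{-1/2}.\qquad∎$$

For an array $b$, define the block diagonal matrix
$$\Pi(b)=\operatorname{vec}(b)\operatorname{vec}(b)^T\oplus bb^T .$$
It is positive semidefinite and quadratic in $b$. It satisfies $\langle\Pi(b),\Pi(b')\rangle=\|b^Tb'\|_*^2$, $|\Pi(b)|\le\sqrt2|b|^2$ and $\Pi(b+b')\preceq2\Pi(b)+2\Pi(b')$. We will use that the Frobenius norm is monotone on positive semidefinite matrices.

Let $q^i=v_ia_i^T/M_{ii}=[w(S)-w(S-i)]/\sqrt{R(S)}$. Then
$$\Big|\sum_iM_{ii}\Pi(q^i)\Big|^2\le2\sum_{i,j}M_{ij}^2\xi_i\xi_j\le2\eta(S).\tag{6}$$

**Lemma 3 (Concentration).** *For $t\le1$ and $h=\mathrm E_\lambda\eta$, we have $\|P_t\Pi(a)-\Pi(P_ta)\|\le C\sqrt h$.*

*Proof.* Put $\omega_0=\Pi(\nabla a)$. We have
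$$a(S)-a(S-i)=q^i-(1-\sqrt{1-\xi_i})\,a(S-i),$$
where $|q^i|^2=\xi_i$ and the second term has norm at most $\xi_i$. With (6), this gives $\|\omega_0\|+\|J_-\omega_0\|\le C\sqrt h$.

Consider the stationary process of pairs $(S,u)$ in which $S$ evolves as above and the kernel $\mathcal K$ is applied at rate one. Its semigroup gives $\omega_s=e^{-s(\mathcal L+I-\mathcal K)}\omega_0$, with $\|\omega_s\|\le\|\omega_0\|$. Let $N_s$ count the applications of $\mathcal K$. By (4),
$$\nabla P_sa=e^{-s(\mathcal L+\mathcal K)}\nabla a=e^s\,\mathrm E\big[(-1)^{N_s}\nabla a(S_s,u_s)\,\big|\,S_0,u_0\big].$$
Jensen's inequality gives $\Pi(\nabla P_sa)\preceq e^{2s}\omega_s$.

Since $J_+=J_--\delta$ and $J_-\mathcal K=J_-$,
$$\partial_sJ_+\omega_s=-\mathcal LJ_+\omega_s+\delta(I-\mathcal K)\omega_s .$$
Solving this equation,
$$J_+\omega_s=P_sJ_-\omega_0-P_s\delta\omega_0+\int_0^sP_{s-s'}\delta(I-\mathcal K)\omega_{s'}\,ds'.$$
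Thus (3) gives $\|J_+\omega_s\|\le C\sqrt{h/s}$ for $s\le1$.

Finally, differentiating $P_{t-s}\Pi(P_sa)$ in $s$ gives
$$0\preceq P_t\Pi(a)-\Pi(P_ta)=\int_0^tP_{t-s}(J_++J_-)\Pi(\nabla P_sa)\,ds\preceq e^2\int_0^tP_{t-s}(2J_++\delta)\omega_s\,ds .$$
The last integrand has norm at most $C\sqrt h\,\{s^{-1/2}+(t-s)^{-1/2}\}$. ∎

Condition 2 concerns the full sample, while the runs use subsamples. The next lemma connects the two. Its proof adapts the frequency function method for backward uniqueness (Agmon and Nirenberg, 1967), using a Bochner identity of the kind in Boudou et al. (2006). Write $\eta_k$ for the mean of $\eta$ under $\pi_k$.

**Lemma 4 (Stability).** *For $m\ge24$ and $m/2\le k\le m$, we have $\eta_k\le C(\eta_m+1/m)^c$, with absolute constants.*

*Proof.* Let $f(S,u)=\xi_u(S+u)$, so that $\nabla R(S,u)=f(S,u)R(S+u)$. By (2), $\mathcal DR=-R$, and then (4) gives $\mathcal D\nabla R=(\mathcal K-I)\nabla R$. Dividing by $R(S+u)$,
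$$\mathcal Df=(\mathcal K-I)f+\sum_{i\in S}b_i\,f(S-i,u),\qquad b_i=M^S_{ii}\,\xi_i(S+u).\tag{7}$$
Both sides vanish if $R(S+u)=0$. Here $0\le b_i\le M_{ii}^S$ and $\sum_i b_i\le1$.

In particular $\mathcal Df\ge-f$, so $\mathcal D(f^2)\ge-2f^2$. The mean of $f^2$ under $\pi_k\otimes Q$ is $\eta_{k+1}/(k+1)$. Lemma 1(ii) therefore gives $\eta_k/k\ge(1-2/k)\,\eta_{k+1}/(k+1)$, and hence
$$\eta_k\le C(k/j)^3\eta_j\qquad(k\ge j\ge3).\tag{8}$$

For the reverse direction, let the intensity vary as $\lambda(t)=2me^{-t}$. For any function $G$ of the state, $\frac d{dt}\mathrm E_{\lambda(t)}G=\mathrm E_{\lambda(t)}\mathcal DG$. Regard $f$ as a function of $S$ with values in $L^2(Q)$, and put
$$H=\|f\|^2,\qquad \mathcal E=\|\nabla f\|^2=\langle f,\mathcal Lf\rangle,\qquad h(t)=\lambda(t)H=\mathrm E_{\lambda(t)}\eta\le1 .$$
We may assume $H>0$. By (7) and Cauchy–Schwarz, $\|\mathcal Df\|\le2\sqrt H+\sqrt{\mathcal E}$.

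The identity $\mathcal D|f|^2=2\langle f,\mathcal Df\rangle+J_-|\nabla f|^2$, applied to $f$ and to $\nabla f$, gives
$$H'=\mathcal E+2\langle f,\mathcal Df\rangle,\qquad \mathcal E'=-\mathcal E+\|\nabla\nabla f\|^2+2\langle\nabla f,\mathcal D\nabla f\rangle .$$
By (4), $\|\mathcal Lf\|^2=\|\nabla\nabla f\|^2+\langle\nabla f,\mathcal K\nabla f\rangle$. Using (4) again and $\mathcal K\ge0$,
$$\mathcal E'\ge-\mathcal E+\|\mathcal Lf+\mathcal Df\|^2-\|\mathcal Df\|^2 .$$
Also,
$$\mathcal EH'=\langle f,\mathcal Lf+\mathcal Df\rangle^2-\langle f,\mathcal Df\rangle^2\le H\,\|\mathcal Lf+\mathcal Df\|^2 .$$
The ratio $\nu=\mathcal E/H$ therefore satisfies
$$\nu'\ge-\nu-\|\mathcal Df\|^2/H\ge-3\nu-8,\qquad \nu/2-7\le(\log h)'\le3\nu/2+5 .$$

Thus $e^{3t}(\nu+3)$ is nondecreasing. Put $s=\log8$, and integrate over $[0,s]$ and over $[s,s+1]$. Since $h(s+1)\le1$, we obtain
$$\log\frac{h(s)}{h(0)}\le C(\nu(s)+3)\le C'\Big(1+\log\frac1{h(s)}\Big).$$
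Hence $h(s)\le Ch(0)^c$.

By (8) and Chebyshev's inequality, $h(0)\le C(\eta_m+1/m)$. A $\mathrm{Poisson}(m/4)$ variable lies in $[m/8,m/2]$ with probability bounded below. So (8) also gives $\eta_k\le Ch(s)$ for $m/2\le k\le m$. ∎

### C Proof of Theorem 1

**Step 1: reduction to the design.** Let $\mathrm E^*$ average over a run given the data. Put $F=\{K+K'\le m\}$, $a^\ell=a(S_{t_\ell})$ and $\Delta^\ell=a^\ell-a^0$. The mean output is $\sum_{i,j}Y_iY_jD_{ij}$, where
$$D_{ij}=\tfrac12\sum_\ell p_\ell\,\mathrm E^*[\mathbf 1_F\Delta^\ell_i(\Delta^\ell_j)^T].$$
By the definition of $\Pi$,
$$|D|^2:=\sum_{i,j}\|D_{ij}\|_*^2=\Big|\tfrac12\sum_\ell p_\ell\,\mathrm E^*[\mathbf 1_F\Pi(\Delta^\ell)]\Big|^2 .$$

Since $M\Delta^\ell=\Delta^\ell$, we may replace $\mathbf Y$ by $\mathbf e+M\mathbf g$. Put $\widetilde\Omega=\sum_i\sigma^2(U_i)D_{ii}$. Given the design, one output has second moment at most $C36^L(1+|M\mathbf g|^4)$. The variance formula for quadratic forms then gives
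$$\mathrm E\big[\|\widehat\Omega-\widetilde\Omega\|_*\,\big|\,U_1,\dots,U_n\big]\le C\big(|D|+6^Ln_*^{-1/2}\big)(1+|M\mathbf g|^2).\tag{9}$$
Here $\mathbf g$ may be any function of the whole design. It remains to prove
$$\mathrm E\|\widetilde\Omega-\Omega\|_*+\mathrm E|D|\le C(L^{-1/6}+7^L\bar\eta^{\,c}).\tag{10}$$

The left side of (10) and $\bar\eta$ are expectations of bounded functions of the design. Draw $n$ points from the empirical law of $n'$ i.i.d. copies of $U$. As $n'\to\infty$, their unconditional law converges in total variation to the original design law. Since $x^c$ is concave, it suffices to prove (10) when $U$ has finite support.

Condition on the auxiliary variable of Lemma 1. Put $\theta=(\eta_m+1/(m+1))^c$, with $c\le1$ from Lemma 4. We will prove the conditional bound $C(L^{-1/6}+7^L\theta^{1/4})$. This implies (10), with a smaller $c$, because $\mathrm E(\eta_m+1/(m+1))\le2\bar\eta$. The conditional bound is trivial for $m<24$.

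**Step 2: stationarity.** Let $S^{(m)},S^{(m-1)},\dots$ be the deletion chain, where $S^{(m)}$ is the full sample. Extend it above $m$ by adding i.i.d. points from $Q$. By Lemma 1, $S^{(k)}\sim\pi_k$, and the points added after level $k$ are i.i.d. from $Q$ and independent of $S^{(k)}$. Hence, on $F$, a run coincides with the stationary process of Appendix B. Chebyshev's inequality and Lemma 4 give
$$\mathrm P(F^c)\le1/(\tau^2m),\qquad h=\mathrm E_\lambda\eta\le C\theta/\tau^2 .$$

Reversing time on $[0,t]$ preserves the law of the path and the set of points it visits. On $F$, the full sample consists of that set and further independent points. The event $F$ depends only on the size of that set and on the number of arrivals after $t$. Therefore
$$\text{on }F,\quad S_t\text{ and }S_0\text{ have the same law given the full sample.}\tag{11}$$

**Step 3: the bias.** By (11) and $p(1)=1$, $\widetilde\Omega$ is the symmetric part of
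$$\mathrm E^*\,\mathbf 1_F\Big[(a^0)^T\Sigma a^0-(a^0)^T\Sigma\sum_\ell p_\ell a^\ell\Big].$$

Consider the first term. If $R=0$, everything vanishes. Otherwise, on $F$, the array $w(S_0)$ is an orthogonal projection of $w$, so $|a^0-a|^2\le2(1-R(S_0)/R)$. By (2), $\mathrm E^*[R(S_0)\,|\,K]=KR/m$ for $K\le m$. Hence the first term differs from $\Omega$ in mean norm by at most $C(\sqrt\tau+m^{-1/4}+\mathrm P(F^c))$.

For the second term, write $a^\ell=P_{t_\ell}a(S_0)+\zeta^\ell$ on the rows in $S_0$. By Lemma 2, the conditional means contribute at most $CL^{-1/6}$. Each error variance depends only on its own $U_i$, so $\Sigma a^0$ is a function of $S_0$. Lemma 3 then gives
$$\mathrm E\|(a^0)^T\Sigma\zeta^\ell\|_*^2=\mathrm E\big\langle\Pi(\Sigma a^0),\ P_{t_\ell}\Pi(a)-\Pi(P_{t_\ell}a)\big\rangle\le C\sqrt h .$$
Since $\sum|p_\ell|\le6^L$ and $6^L\tau^{-2}\le C7^L$, we obtain
$$\mathrm E\|\widetilde\Omega-\Omega\|_*\le C(L^{-1/6}+7^L\theta^{1/4}).$$

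**Step 4: the variance.** We work on $R>0$. Put $b=a^0-\sqrt{\lambda/m}\,a$. By (11),
$$\mathrm E^*\mathbf 1_F\Pi(\Delta^\ell)\preceq4\,\mathrm E^*\mathbf 1_F\Pi(b).$$
By (2), the sequences
$$\widetilde w_k=\frac mk\,\frac{w(S^{(k)})}{\sqrt R},\qquad \widetilde R_k=\frac mk\,\frac{R(S^{(k)})}R$$
are martingales as $k$ decreases, starting from $a$ and $1$.

Consider a step from level $j$ to level $j-1\ge m/2$. By (6), the conditional mean of $\Pi(\widetilde w_{j-1}-\widetilde w_j)$ has norm at most $C\eta(S^{(j)})^{1/2}/m$. The conditional variance of $\widetilde R_{j-1}$ is at most $C\eta(S^{(j)})/m$. Summing over steps and using Lemma 4 gives, for $m/2\le k\le m$,
$$\mathrm E\,\big|\mathrm E^*\Pi(\widetilde w_k-a)\big|\le C\sqrt\theta,\qquad \mathrm E(\widetilde R_k-1)^2\le C\theta .$$
Now decompose
$$b=\sqrt{K/m}\,(\widetilde w_K-a)+(1-\widetilde R_K^{1/2})\,a^0+(\sqrt{K/m}-\sqrt{\lambda/m})\,a .$$
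On $m/2\le K\le m$, the last two terms have mean square at most $C\theta$. Also $\mathrm P(K<m/2)\le C/m$, and $|b|\le2$. Hence $\mathrm E|D|\le C6^L\sqrt\theta$, which completes (10). ∎

### D Proofs of Theorem 2 and Corollary 1

Suppose first that $|M\mathbf g|=O_p(1)$, and condition on the design. Replace the errors one at a time by Gaussian errors with the same variances. For a fixed smooth, compactly supported function of $W$, the expectation changes by at most $C\sum_i|a_i|^3\le C\sqrt\eta$. Thus the law of $W$ is weakly approximated by that of $|a^T\mathbf g+\Omega^{1/2}N|^2$.

The trace of $\Omega$ is bounded, and its largest eigenvalue $\lambda_1$ is at least $|a^Ta|^2/\kappa$. The approximating law gives any interval of length $s$ probability at most $C\sqrt{s/\lambda_1}$. By Condition 3, the approximation therefore holds in Kolmogorov distance.

Next, $\mathrm E(N^THN)^2\le2\|H\|_*^2$ for symmetric $H$. By Theorem 1, the laws of $N^T\widehat\Omega N$ and $N^T\Omega N$ merge in probability. When $\lambda_1$ is bounded below, every subsequential limit of the latter is the law of a positive multiple of $\chi_1^2$ plus an independent nonnegative variable. Such a law has a unique upper $\alpha$ quantile. Hence $\widehat c-c^\circ\to0$ in probability. Together with the interval bound, this proves (i) and (ii).

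For (iii), Theorem 1 gives $|\widehat c|\le C_\alpha\|\widehat\Omega\|_*=O_p(1)+o_p(|M\mathbf g|^2)$, whereas $W/|a^T\mathbf g|^2\to1$ in probability.

For Corollary 1, we have $\sqrt R(\widehat\gamma-\gamma)=a^T\mathbf e$, and $a^T\mathbf e/\sqrt\Omega$ is asymptotically standard normal by Lyapunov's theorem. Modulo the columns of $Z$, the vector $\mathbf Y-\widehat\gamma\mathbf X$ equals $\mathbf e+ta$ with $t=-a^T\mathbf e=O_p(1)$. The estimator computed from $\mathbf e+ta$ is a quadratic polynomial in $t$. By (9) and (10), it equals $\Omega+o_p(1)$ at $t=0,\pm1$, and hence uniformly for bounded $t$. ∎

### E Proof of Proposition 1

**Model 1.** Given the $Z_i$, the variable $R$ has mean at least $m/\kappa$ and variance at most $Cm$. Also $\mathrm E(|w_i|^4\,|\,Z_1,\dots,Z_n)\le CM_{ii}^2$. Thus $\sum_i|w_i|^4/M_{ii}$ has conditional mean at most $Cm$. Splitting on the event $R\ge m/(2\kappa)$ proves the bound.

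**Model 2.** We may whiten the Gaussian covariates without changing $M$. Each $M_{ii}$ is $1-1/n$ times a $\mathrm{Beta}(m/2,(r-1)/2)$ variable. So $\sum_i|M_{ii}-m/n|=O_p(\sqrt m)$.

Given the $Z_i$, the variable $|M\mathbf x|^2$ has mean at least
$$\sum_iM_{ii}\operatorname{Var}(x_i|Z_i)\ge(1/\kappa-o_p(1))\,m .$$
Its variance is at most a constant times the sum of $m$ and its mean. Hence $R\ge|wv|^2=|M\mathbf x|^2\ge cm$ with probability tending to one.

Lemma 1 and the calculation behind (5), with $f_i=\phi(U_i)$, give
$$\mathrm ER\le\mathrm E\sum_iM_{ii}|\phi(U_i)|^2\le Cm .$$
Condition 3 follows, since $|a^Ta|\ge|wv|^2/R$.

Let $\widehat b$ be the least squares coefficient of $\phi$ on $Z$, and let $\widehat b_{-i}$ omit observation $i$. Then
$$w_i=M_{ii}\big(\phi(U_i)-\widehat b_{-i}^TZ_i\big),\qquad |\widehat b-\widehat b_{-i}|^2\le\|A_{S-i}^{-1}\|_{op}\,R .$$
In a sample of size $n+1$, exchangeability gives $\mathrm E|w_{n+1}|^2\le Cm/n$. Hence $|\widehat b^TZ_{n+1}|^2=O_p(n/m)$. The Paley–Zygmund inequality, given $\widehat b$, yields $|\widehat b|^2=O_p(n/m)$.

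Call $i$ good if $M_{ii}\le2m/n$ and $\|A_{S-i}^{-1}\|_{op}\le Cn/m^2$. Rudelson and Vershynin (2009) proved that the smallest singular value of an $n'\times r$ standard Gaussian matrix is at most $s(\sqrt{n'}-\sqrt{r-1})$ with probability at most $(Cs)^{n'-r+1}+e^{-cn'}$. By rotation invariance, the intercept may be treated as a normalized Gaussian column. This bound and the Beta tail bound give
$$\mathrm E\sum_{i\text{ not good}}M_{ii}\le Cme^{-cm},$$
which controls the contribution of these indices to $\eta$.

For good indices, $\max_i|\widehat b_{-i}|^2=O_p(n/m)$. Since $\widehat b_{-i}$ is independent of $U_i$, for each fixed $C'$,
$$\mathrm E\sum_i\frac{|w_i|^4}{M_{ii}}\,\mathbf 1\{M_{ii}\le2m/n,\ |\widehat b_{-i}|^2\le C'n/m\}\le Cn(m/n)^3(n/m)^2=Cm .$$
Dividing by $R^2$ gives $\eta=O_p(1/m)$. As $\eta\le1$, Condition 2 follows. ∎

### F Proof of Theorem 3

Give $B$ the prior $N(0,s^2I)$ and let $s\to\infty$. A fixed shift within the column space of $Z$ then has vanishing effect in total variation. So the distance between two mixture laws of $\mathbf Y$ tends to the distance between the corresponding laws of $M\mathbf Y$. We also use that, for $H=MHM\succeq0$, the Kullback–Leibler divergence of $N(0,M+H)$ from $N(0,M)$ is at most $|H|^2/4$.

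(i) The choices $\Sigma=I$ and $\Sigma=2I$ give values of $\Omega$ that differ by one, at divergence at most $m/4$. If $m=0$, then $M\mathbf Y=0$ under both hypotheses.

(ii) Compare $\Sigma=I$ with $\Sigma=I+\operatorname{diag}(\xi_i)$. The values of $\Omega$ differ by $\eta$, while $|H|^2=\sum_{i,j}M_{ij}^2\xi_i\xi_j\le1$. Pinsker's inequality bounds the total variation distance by $8^{-1/2}<1/2$.

(iii) Split the observations into $n-r-1$ blocks of nearly equal size. The sizes are bounded, and a positive fraction of them are at least three. On those blocks put
$$\mathbf X=(1,-1,0,\dots,0),\qquad \mathbf d=(1,1,-2,0,\dots,0).$$
Set both vectors to zero elsewhere. Choose $Z$ so that the range of $M$ is spanned by $\mathbf X$ and the block indicators. Then $M_{ii}\ge c$, $a=\mathbf X/|\mathbf X|$ and $\eta=O(1/n)$.

Evaluating the bilinear form $\operatorname{diag}(\mathbf d)$ on these spanning vectors shows that
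$$M\operatorname{diag}(\mathbf d)M=aa^T .$$
The choices $\Sigma=I$ and $\Sigma=I+\operatorname{diag}(\mathbf d)/4$ therefore give $\Omega=1$ and $\Omega=5/4$, at divergence at most $1/64$. This excludes consistent estimation.

Under the null with the second covariance, $M\mathbf Y\sim N(0,M+aa^T/4)$. This is also its law under the mixture of alternatives with $\Sigma=I$, $\mathbf g=ta$ and $t\sim N(0,1/4)$. For any valid test, the infimum over $B$ of the average power against these alternatives is thus asymptotically at most $\alpha$. The oracle's average power is $\mathrm P(|N(0,5/4)|>z_{\alpha/2})>\alpha$. ∎
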